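\documentclass[reqno,11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumptions}{Assumptions}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\step}[1]{\par\medskip\noindent\underline{\textbf{#1}}\par\nopagebreak\smallskip}

\title[Null controllability with finitely many age profiles]{The Number of Age Profiles Needed to Control a Degenerate Structured Population Model}
\author{Claude}
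\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the age, size and space structured population model of Simpor\'e, El gantouh and Biccari. The diffusion coefficient $k$ may degenerate at the ends of $(0,1)$, and the control acts on an interior interval $\omega$. Their null controls are arbitrary functions of age. Here the control is restricted to combinations of $N$ fixed age profiles. Let $\ell$ and $\ell_\omega$ be the lengths of $(0,1)$ and $\omega$ for the metric $dx/\sqrt{k}$. For every nonzero fertility and every choice of profiles, null controllability before the population leaves the size range requires $N\geq \ell/\ell_\omega$. Conversely, suppose that the control starts before the fertile ages, and that the time and the size window are long enough. We construct $N$ suitable profiles whenever $N>\ell/\ell_\omega+\frac12$, and whenever $N>\ell/\ell_\omega$ if $\omega$ is centred for this metric. They steer a dense set of data to zero, and all data if the net fertility is a compactly supported Gevrey function of order less than two. In contrast, controls which are constant on finitely many age classes, away from age zero, never give null controllability before the population leaves the size range.
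\end{abstract}

\maketitle

\section{Setting and main results}

The position and the size of an individual are usually much easier to determine than its age. An intervention on a structured population can therefore be expected to come with a few fixed patterns of age selectivity, whose intensities are then adjusted. The available theorems on distributed null controllability ask for much more, since they choose the control independently at each age. This paper measures how far that requirement can be lowered.

We work with the model of \cite{SEB} (see \cite{Webb} for the modelling):
\begin{equation}\label{sys}
\left\{\begin{array}{ll}
\partial_ty+\partial_ay+\partial_sy-Ly+(\mu_1(a)+\mu_2(s))y=u, &\\[2pt]
y(0,a,s,t)=y(1,a,s,t)=0, &\\[2pt]
y(x,0,s,t)=\displaystyle\int_0^A\beta(a)y(x,a,s,t)\,da, &\\[6pt]
y(x,a,0,t)=0,\qquad y(x,a,s,0)=y_0(x,a,s).&
\end{array}\right.
\end{equation}
The unknown $y$ is the density of individuals at position $x\in(0,1)$, of age $a\in(0,A)$ and size $s\in(0,S)$, at time $t\in(0,T)$, and $L=k(x)\partial_x^2+b(x)\partial_x$. The control $u$ acts in $\omega\times(a_1,a_2)\times(s_1,s_2)$, where
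\[
\omega=(l_1,l_2),\qquad 0<l_1<l_2<1,\qquad 0\le a_1<a_2\le A,\qquad 0\le s_1<s_2\le S .
\]
The demographic hypotheses are the following.
\begin{itemize}
\item[\textbf{(H1)}] $\mu_1\ge0$ and $\mu_1\in L^1_{\rm loc}([0,A))$.
\item[\textbf{(H2)}] $\mu_2\ge0$ and $\mu_2\in L^1_{\rm loc}([0,S))$.
\item[\textbf{(H3)}] $\beta\in C([0,A])$, $\beta\ge0$ and $\beta\not\equiv0$.
\item[\textbf{(H4)}] $\beta=0$ on $(0,\hat a)$ for some $\hat a\in(0,A)$.
\end{itemize}
The integrals of $\mu_1$ and $\mu_2$ may diverge at $A$ and $S$, as they do in \cite{SEB}. We put
\[
\pi_1(a)=e^{-\int_0^a\mu_1},\qquad \pi_2(s)=e^{-\int_0^s\mu_2},\qquad \kappa=\beta\pi_1,\qquad \bar a=\max\supp\beta ,
\]
and we extend the \emph{net fertility} $\kappa$ by zero outside $(0,A)$.

\begin{assumptions}\label{ass}
The function $k\in C([0,1])\cap C^1(0,1)$ is positive in $(0,1)$. For some $M\in(1,2)$, we have $xk'\le Mk$ near $0$ and $(x-1)k'\le Mk$ near $1$. Moreover $b\in C([0,1])$ and $b/k\in L^1(0,1)$.
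\end{assumptions}

Hypotheses \textbf{(H1)}--\textbf{(H3)} and Assumptions \ref{ass} are in force throughout. They give $k\ge c\,x^M(1-x)^M$. As in \cite{CFR,SEB}, we write $Lv=\sigma(\gamma v')'$, where $\gamma(x)=\exp\int_{1/2}^x b/k$ and $\sigma=k/\gamma$, and we use the spaces
\[
H=L^2\big((0,1);dx/\sigma\big),\qquad \mathcal H=L^2(0,S;H),\qquad K=L^2(0,A;\mathcal H).
\]
For $y_0\in K$ and $u\in L^2(0,T;K)$, system \eqref{sys} has a unique mild solution, obtained by integration along characteristics (see Section \ref{sec2}). Without control it vanishes from time $S$ on. Only the times $T<S$ are therefore of interest.

We restrict the controls to the form
\begin{equation}\label{form}
u(x,a,s,t)=\sum_{i=1}^N\chi_i(a)\,u_i(x,s,t).
\end{equation}
The \emph{age profiles} $\chi_i\in L^2(0,A)$ are real, vanish outside $(a_1,a_2)$, and do not depend on $y_0$. The intensities $u_i\in L^2(0,T;\mathcal H)$ vanish for $(x,s)\notin\omega\times(s_1,s_2)$ and are otherwise free. We say that $y_0$ can be \emph{steered to zero in time $T$} if $y(T)=0$ for some intensities.

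The number of profiles turns out to be governed by the distance attached to the diffusion:
\[
d(x,x')=\Big|\int_x^{x'}\frac{dr}{\sqrt{k(r)}}\Big|,\qquad \ell=d(0,1)<\infty,\qquad \ell_\omega=d(l_1,l_2).
\]
We call $\omega$ \emph{centred} if $d(0,l_1)=d(l_2,1)$.

Fix $\nu\in(1,2)$. A smooth function $v$ with values in a Banach space is \emph{Gevrey of order $\nu$} if, on each compact interval, $\|v^{(n)}\|\le C^{n+1}(n!)^\nu$ for some $C$ and all $n$. For a square integrable function $\psi$ of age, scalar or vector valued, let
\begin{equation}\label{g}
g_\psi(t)=\int_0^A\frac{\kappa(a+t)}{\pi_1(a)}\,\psi(a)\,da,\qquad t\ge0 .
\end{equation}
The kernel is bounded by $\|\beta\|_\infty$, and $g_\psi(t)=0$ for $t\ge\bar a$.

\begin{definition}
The \emph{free birth rate} of $y_0\in K$ is the solution $B_0:[0,\infty)\to\mathcal H$ of Lotka's equation
\begin{equation}\label{lotka}
B_0(t)=\int_0^t\kappa(a)B_0(t-a)\,da+g_{y_0}(t).
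\end{equation}
The datum $y_0$ is \emph{regular} if $B_0$ is Gevrey of order $\nu$ on $[0,\infty)$.
\end{definition}

Regular data are always dense in $K$. All data are regular if $\kappa$ is Gevrey of order $\nu$ with compact support in $(0,A)$ (Lemma \ref{reg}). Our first result is the lower bound.

\begin{theorem}\label{T1}
Let $N\ell_\omega<\ell$ and $0<T<S$. Whatever the profiles $\chi_1,\dots,\chi_N$, there is a regular datum which cannot be steered to zero in time $T$.
\end{theorem}

The second result shows that this bound is sharp. Let $T_1=\max\{s_1,\,a_1+S-s_2\}$.

\begin{theorem}\label{T2}
Assume \textbf{\upshape(H4)}, $a_1<\hat a$, $s_2-s_1>\bar a$ and $T>A+T_1$. Suppose that
\begin{equation}\label{count}
\big(N-\tfrac12\big)\ell_\omega>\ell,\qquad\text{or that}\qquad N\ell_\omega>\ell\ \text{ and $\omega$ is centred}.
\end{equation}
Then there are $N$ continuous profiles with which every regular datum can be steered to zero in time $T$. In particular, if $\kappa$ is Gevrey of order $\nu$ with compact support in $(0,A)$, then \eqref{sys}--\eqref{form} is null controllable in $K$ in time $T$.
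\end{theorem}

Keep the assumptions in the first sentence of Theorem \ref{T2}, and let $T<S$. The least number $N_*$ of profiles which steer all regular data to zero then satisfies
\[
\lceil \ell/\ell_\omega\rceil\le N_*\le\lceil \ell/\ell_\omega\rceil+1 .
\]
The left inequality is an equality if $\omega$ is centred and $\ell/\ell_\omega$ is not an integer. For each $N\ge2$, the infimum of $\ell_\omega$ over the intervals from which $N$ profiles suffice is exactly $\ell/N$.

For instance, let $k=x(1-x)$, $b=0$ and $\omega=(0.4,0.6)$. Then $\ell/\ell_\omega=\pi/(2\arcsin 0.2)\approx7.8$, so eight profiles suffice and seven do not. For $k=(x(1-x))^\alpha$ and a fixed $\omega$, we have $\ell\sim4/(2-\alpha)$ as $\alpha\to2$, and $N_*$ blows up at the exact rate $(2-\alpha)^{-1}$.

The profiles have to be chosen with care. The most natural choice, a division into age classes, fails for every $N$ and for every population able to reproduce.

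\begin{theorem}\label{T3}
Let $0<a_1=\alpha_0<\alpha_1<\dots<\alpha_N=a_2$, let $\chi_i$ be the indicator function of $(\alpha_{i-1},\alpha_i)$, and let $0<T<S$. If $y_0\in K$ can be steered to zero in time $T$, then $y_0=0$ a.e.\ in $(0,1)\times(0,\bar a)\times(0,S-T)$.
\end{theorem}

Let us place these results in the literature. The controllability of age structured populations with diffusion was studied by Ainseba and Ani\c{t}a \cite{AA}. Maity, Tucsnak and Zuazua \cite{MTZ1,MTZ2} obtained null controllability with controls localized in age and space, by applying a parabolic observability inequality on each characteristic. A degenerate model with a size variable was treated by Fragnelli and Yamamoto \cite{FY}. The closest work is \cite[Theorem 1.2]{SEB}. Under further conditions on $k$ and on the age and size windows, it gives the null controllability of \eqref{sys} from any interval $\omega$ for $T>A-a_2+a_1+S-s_2+s_1$. Other birth laws and growth rates appear in \cite{SB,Sim}, and minimal times without diffusion in \cite{Ol}. None of these results restricts the way the control depends on age within its support. For controls acting only at birth we refer to \cite{KT,BS} and to Remark \ref{birth}.

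For finitely many heat equations with constant coupling, the number of distributed controls is decided by a Kalman condition in which $\omega$ plays no role \cite{ABDG}. We know of no earlier bound, for population models, which links the number of controls to the size of the control region.

The contributions of the paper can be summarized as follows.

$\bullet$ The spatial extent of the control and its resolution in age cannot both be reduced: the product $N\ell_\omega$ is at least $\ell$. The proof forms a determinant out of several null controls and compares its exponential type with the density of the spectrum of $L$.

$\bullet$ Under the assumptions of Theorem \ref{T2}, the bound is reached, up to one profile, by an explicit family. After division by $\pi_1$, the profiles are the traces at $N$ points of a Tychonoff solution of the heat equation, with age as the time variable. No Carleman estimate is used, so \cite[Assumptions 1.2]{SEB} are not needed.

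$\bullet$ No finite division of the controlled ages into classes can replace these profiles when $a_1>0$.

Several tools are borrowed. We localize functions of $L$ through the wave equation as in \cite{CGT}. Tychonoff-type kernels linking heat and wave equations were used in control theory in \cite{EZ}. Power series in $\partial_t$ applied to Gevrey functions come from the flatness method \cite{LMR}. The idea of first using a fictitious control, and then removing it by an algebraic identity, is taken from \cite{CL}. Theorem \ref{T3} is akin to the failure of null controllability by finitely many localized impulses \cite{QW}.

Section \ref{sec2} collects facts on the characteristics and on $L$. Theorems \ref{T1} and \ref{T3} are proved in Section \ref{sec3}, and Theorem \ref{T2} in Section \ref{sec4}.

\section{Characteristics and Spectral Preliminaries}\label{sec2}

We allow complex valued data and controls. Real controls for real data are recovered by taking real parts. We write $\widehat v(p)=\int e^{-pt}v(t)\,dt$. The constants $C$, $m$ and $\delta>0$ may change from line to line. Three classical results will be used (see \cite{Ho,Le}).
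\begin{itemize}
\item \emph{Paley--Wiener.} An entire function of exponential type at most $r$, square integrable on $\R$, is the Fourier transform of an $L^2$ function supported in $[-r,r]$.
\item \emph{Lindel\"of.} If the quotient of two entire functions of exponential type is entire, it is of exponential type.
\item \emph{Titchmarsh.} For nonzero compactly supported measures $v,w$ on $\R$, we have $\max\supp(v*w)=\max\supp v+\max\supp w$.
\end{itemize}

\subsection{Integration along characteristics}
A newborn has the size of its parent, so the quantity $s_0=s-t$ is preserved by births as well as by growth. For $s_0\in(0,S-T)$ we put
\begin{equation}\label{fib}
Z(a,t)=\frac{\pi_2(s_0)\,y(\cdot,a,s_0+t,t)}{\pi_1(a)\,\pi_2(s_0+t)},\qquad
U_i(t)=\frac{\pi_2(s_0)\,u_i(\cdot,s_0+t,t)}{\pi_2(s_0+t)},
\end{equation}
with $U_i=0$ outside $(0,T)$. For almost every $s_0$, the mild solution is characterized by
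\begin{equation}\label{char}
Z(a,t)=\sum_{i=1}^N\int_0^a\frac{\chi_i(\alpha)}{\pi_1(\alpha)}e^{(a-\alpha)L}U_i(t-a+\alpha)\,d\alpha+
\begin{cases}e^{tL}Z(a-t,0),&a>t,\\ e^{aL}B(t-a),&a<t,\end{cases}
\end{equation}
together with $B(t)=\int_0^A\kappa(a)Z(a,t)\,da$. Let $\psi=y_0(\cdot,\cdot,s_0)$. Substituting \eqref{char} in the last relation gives the uniquely solvable Volterra equation
\begin{equation}\label{ren}
B(t)=\int_0^t\kappa(a)e^{aL}B(t-a)\,da+e^{tL}g_\psi(t)+\sum_{i=1}^N\int_0^tg_{\chi_i}(r)e^{rL}U_i(t-r)\,dr .
\end{equation}
We use these formulas to define $Z$ and $B$ for all $t\ge0$.

If $y(T)=0$, then $Z(\cdot,T)=0$ for almost every $s_0\in(0,S-T)$. The converse holds when the control vanishes for $s<t$. Indeed, the lines with $s_0<0$ then carry no population, and those with $s_0>S-T$ have left the domain at time $T$.

\begin{lemma}\label{reg}
Regular data are dense in $K$. There is a countable dense set $\mathcal D\subset L^2(0,A)$ such that $\phi(x)\psi(a)$ is regular for all $\phi\in H$ and $\psi\in\mathcal D$. If $\kappa$ is Gevrey of order $\nu$ with compact support in $(0,A)$, every datum is regular.
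\end{lemma}

\begin{proof}
Let $\mathcal T$ be the strongly continuous Lotka--McKendrick semigroup with rates $\mu_1$ and $\beta$, acting in the age variable on $K$ or on $L^2(0,A)$. Let $\eta\ge0$ be Gevrey of order $\nu$, with integral one and support in $(0,\eps)$. The datum $\int\eta(r)\mathcal T(r)y_0\,dr$ tends to $y_0$ as $\eps\to0$. Its free birth rate is $\int\eta(r)B_0(t+r)\,dr$, which is Gevrey of order $\nu$. This proves the first two claims. For the last one, write \eqref{lotka} as
\[
B_0(t)=\int_0^\infty\kappa(t-r)B_0(r)\,dr+\int_0^{\bar a}\kappa(a+t)\frac{y_0(a)}{\pi_1(a)}\,da ,
\]
note that $\bar a<A$, and differentiate under the integrals.
\end{proof}

\subsection{The diffusion operator}
Let $\Lambda=-L$ be the self-adjoint operator in $H$ given by the form $\int\gamma|v'|^2$ on $H^1_0(0,1)$. The function $\gamma$ is continuous and positive on $[0,1]$, and
\begin{equation}\label{hardy}
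|v(x)|^2\le Cx(1-x)\int_0^1\gamma|v'|^2\quad(v\in H_0^1),\qquad \int_0^1\frac{x(1-x)}{\sigma}\,dx<\infty .
\end{equation}
Hence $H_0^1$ embeds compactly in $H$. Let $(\phi_j)$ be a real orthonormal basis of eigenfunctions, with eigenvalues $\lambda_j>0$. We write $f_j=\langle f,\phi_j\rangle$ and
\[
e_j(x_0)=\big(\phi_j(x_0),\phi_j'(x_0)\big),\qquad I(x_0,r)=\{x\in[0,1]:d(x,x_0)\le r\}.
\]

\begin{lemma}\label{ode}
\begin{enumerate}
\item We have $\sum_j\lambda_j^{-1}<\infty$ and $\liminf_{t\to\infty}t^{-1}\#\{j:\lambda_j\le t^2\}\ge\ell/\pi$.
\item The eigenvalues are simple, $\phi_j\in C^1([0,1])$, $\phi_j'(0)\ne0$ and $\sup|\phi_j'|\le C\lambda_j^m$.
\item For each $x_0\in[0,1)$ there is a continuous function $\Psi:(0,1)\times\C\to\C^2$, entire in its second variable, such that
\[
\phi_j(x)=\Psi(x,\lambda_j)\cdot e_j(x_0),\qquad |\Psi(x,\rho^2)|\le C(1+|\rho|)^me^{d(x,x_0)|\im\rho|}.
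\]
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{hardy} and Bessel's inequality in $H_0^1$, we have $\sum_j\phi_j(x)^2/\lambda_j\le Cx(1-x)$. Integrating against $dx/\sigma$ gives the first claim of (1). By the min-max principle, $\lambda_j$ is at most the $j$-th Dirichlet eigenvalue of the regular problem on $[\eps,1-\eps]$. The latter is asymptotic to $(j\pi/d(\eps,1-\eps))^2$ by the classical Sturm--Liouville theory. Letting $\eps\to0$ proves (1).

\step{Step 1: Solutions near an endpoint.}
Let $\varphi(\cdot,x',\lambda)$ be the solution of $Lv=-\lambda v$ with $v(x')=0$ and $(\gamma v')(x')=1$. Fix $x_*\in(0,1)$ and put $x_\lambda=c(1+|\lambda|)^{-1/(2-M)}$, with $0<c<x_*$. The function $w=\gamma v'$ satisfies
\[
w(x)=1-\lambda\int_{x'}^x\frac1{\sigma(t)}\int_{x'}^t\frac{w(r)}{\gamma(r)}\,dr\,dt .
\]
Since $1/\sigma\le Cx^{-M}$ on $(0,x_*]$, we can choose $c$ so that the integral term has norm at most $1/3$ in $C([x',x_\lambda])$, for all $\lambda$ and all $x'\in[0,x_\lambda]$. The Neumann series then defines $\varphi$ for $x'=0$ as well, holomorphically in $\lambda$, and
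\begin{equation}\label{near}
|w-1|\le\tfrac12\quad\text{on }[x',x_\lambda].
\end{equation}

For real $\lambda$ and $v=\varphi(\cdot,0,\lambda)$, the second solution $v(x)\int_x^{x_\lambda}(\gamma v^2)^{-1}$ stays away from zero as $x\to0$. Hence $\phi_j=\gamma(0)\phi_j'(0)\varphi(\cdot,0,\lambda_j)$. From \eqref{near} and $\int\gamma\phi_j'^2=\lambda_j$ we get $|\phi_j'|^2\le C\lambda_j/x_{\lambda_j}$ on $[0,x_{\lambda_j}]$. On $[x_{\lambda_j},x_*]$ we have $|(\gamma\phi_j')'|\le C\lambda_j^{3/2}x_{\lambda_j}^{-M}$. The same argument at $x=1$ completes the proof of (2).

\step{Step 2: Growth in the spectral parameter.}
Let $\lambda=\rho^2$ and $E=k|v'|^2+|\rho|^2|v|^2$. On $(0,x_*]$,
\[
E'=(k'-2b)|v'|^2+2\re\big((|\rho|^2-\rho^2)v\overline{v'}\big)\le\Big(\frac Mx+C+\frac{2|b|}k+\frac{2|\im\rho|}{\sqrt k}\Big)E .
\]
We integrate from $\max\{x',x_\lambda\}$ and use \eqref{near}. For $0\le x'\le x\le x_*$ this gives
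\begin{equation}\label{growth}
|\varphi(x,x',\rho^2)|+\sqrt{k(x)}\,|\partial_1\varphi(x,x',\rho^2)|\le C(1+|\rho|)^me^{d(x,x')|\im\rho|},
\end{equation}
first for $|\rho|\ge1$, and then for all $\rho$ by the maximum principle. By symmetry, \eqref{growth} also holds for $x_*\le x\le x'\le1$. As the Wronskian is constant, every solution of $Lv=-\lambda v$ satisfies
\begin{equation}\label{wr}
v(x)=\gamma(x_*)\big(v(x_*)\,\partial_1\varphi(x_*,x,\lambda)-v'(x_*)\,\varphi(x_*,x,\lambda)\big).
\end{equation}
For $x_0>0$, this proves (3) with $x_*=x_0$. For $x_0=0$, we take $\Psi(x,\lambda)=(0,\gamma(0)\varphi(x,0,\lambda))$ and $x_*=1/2$. The bound is \eqref{growth} when $x\le1/2$. It follows from \eqref{wr} and \eqref{growth} when $x>1/2$.
\end{proof}

We say that an operator in $H$ has \emph{spread} $r$ if it enlarges supports by at most $r$ for the distance $d$. The next fact is standard, and we include the proof because of the degeneracy.

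\begin{lemma}\label{speed}
For $t\ge0$, the operator $\cos(t\sqrt\Lambda)$ has spread $t$.
\end{lemma}

\begin{proof}
Let $0\neq f\in H$ and $w=\Lambda^{-1}(1-\cos(t\sqrt\Lambda))f$. Then $w\in C^1(\R;H_0^1)\cap C^2(\R;H)$ solves $w_{tt}=Lw+f$ with zero data. Let $\varrho(x)=d(x,\supp f)$. Let $\eta$ be smooth, nondecreasing, bounded together with $\eta'$, and positive exactly on $(0,\infty)$. Put
\[
E(t)=\int_0^1\eta(\varrho-t)\Big(\frac{|w_t|^2}\sigma+\gamma|w_x|^2\Big)dx .
\]
Since $|\varrho'|\le k^{-1/2}$, the function $\eta(\varrho-t)w_t$ belongs to $H_0^1$. It is orthogonal to $f$ for $t\ge0$. Using it as a test function gives
\[
E'=-\int_0^1\eta'(\varrho-t)\Big(\frac{|w_t|^2}\sigma+\gamma|w_x|^2+2\gamma\varrho'\re(w_x\overline{w_t})\Big)dx\le0 ,
\]
because $|\gamma\varrho'|\le\sqrt{\gamma/\sigma}$. Thus $E=0$, and $w_{tt}=\cos(t\sqrt\Lambda)f$ vanishes where $\varrho>t$.
\end{proof}

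Let $PW_r$ be the space of entire functions
\[
R(\lambda)=\int_0^r\theta(t)\cos(t\sqrt\lambda)\,dt,\qquad \|R\|=\|\theta\|_{L^2(0,r)}<\infty .
\]
By Lemma \ref{speed}, $R(\Lambda)$ has spread $r$. The \emph{mollifier} of spread $\eps$ and order $n$ is
\[
\Theta_{\eps,n}(\lambda)=\Big(\int_0^1(1-t)^2\cos\frac{\eps t\sqrt\lambda}n\,dt\Big)^n .
\]
Since $\int_0^1(1-t)^2\cos(tz)\,dt=2(z-\sin z)/z^3$, it is comparable to $(1+\lambda)^{-n}$ on $[0,\infty)$. The operator $\Theta_{\eps,n}(\Lambda)$ has spread $\eps$. If $R$ is entire and
\begin{equation}\label{type}
|R(\rho^2)|\le C_R(1+|\rho|)^me^{r|\im\rho|},
\end{equation}
then, for $n$ large, $\Theta_{\eps,n}R\in PW_{r+\eps}$ with norm at most $CC_R$, by the Paley--Wiener theorem.

\begin{lemma}\label{syn}
Let $x_0\in[0,1)$, and let $\Theta$ be a mollifier of spread $\eps$ and large enough order. Then
\[
\mathcal SR=\sum_j\Theta(\lambda_j)\big(R(\lambda_j)\cdot e_j(x_0)\big)\phi_j
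\]
defines a bounded operator from $PW_r\times PW_r$ to $H$, and $\supp\mathcal SR\subset I(x_0,r+\eps)$.
\end{lemma}

\begin{proof}
Boundedness follows from Lemma \ref{ode}(1),(2). Let $R=(R_1,R_2)$. Let $\eta_n\in C_c^\infty(0,1)$ be nonnegative, with integral one and supports shrinking to $x_0$. The $j$-th coefficients of $\sigma\eta_n$ and $-\sigma\eta_n'$ are bounded by $C\lambda_j^m$, and they tend to $\phi_j(x_0)$ and $\phi_j'(x_0)$. Hence $\mathcal SR$ is the limit in $H$ of $\Theta(\Lambda)\big(R_1(\Lambda)(\sigma\eta_n)-R_2(\Lambda)(\sigma\eta_n')\big)$. This gives the support.
\end{proof}

\begin{lemma}\label{uniq}
\begin{enumerate}
\item If $f\in H$ vanishes on an open interval and $|f_j|\le Ce^{-\delta\lambda_j}$, then $f=0$.
\item If an entire function $R$ satisfies \eqref{type} with $r<\ell$, and $|R(\lambda_j)|\le Ce^{-\delta\lambda_j}$, then $R\equiv0$.
\end{enumerate}
\end{lemma}

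\begin{proof}
(1) Take an interval $J$ at positive distance from $\supp f$, and let $v=\mathbf 1_J\phi_n$. The entire function $t\mapsto\sum_jf_jv_j\cos(t\sqrt{\lambda_j})$ vanishes for small real $t$ by Lemma \ref{speed}, hence identically. Its frequencies are distinct, so $f_nv_n=0$. Since $v_n>0$, we get $f_n=0$.

(2) Choose $\eps$ with $r+2\eps<\ell$, and apply Lemma \ref{syn} with $x_0=0$ to the pair $(0,\Theta R)$. We obtain an element of $H$ which vanishes near $1$ and has the coefficients $\Theta(\lambda_j)^2R(\lambda_j)\phi_j'(0)$. By (1), $R(\lambda_j)=0$ for all $j$. Suppose $R\not\equiv0$, and let $n(t)$ count the zeros of $R(\rho^2)$ in $|\rho|\le t$. Jensen's formula gives
\[
\int_1^{t}\frac{n(t')}{t'}\,dt'\le\frac{2r}\pi t+O(\log t).
\]
By Lemma \ref{ode}(1), the zeros $\pm\sqrt{\lambda_j}$ alone contribute at least $(2\ell/\pi-o(1))t$. This contradicts $r<\ell$.
\end{proof}

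\section{A Lower Bound on the Number of Profiles}\label{sec3}

The idea is the following. Each intensity is encoded by two entire functions of type $\ell_\omega/2$ in $\sqrt\lambda$, so a null control is a column of $2N$ such functions. A maximal nonzero minor formed from these columns has type at most $N\ell_\omega$. The renewal equation forces a nonzero part of it to be exponentially small on the spectrum of $\Lambda$. Lemma \ref{uniq} forbids this when $N\ell_\omega<\ell$.

\subsection{Proof of Theorem \ref{T1}}
Suppose that all the data $\phi_n(x)\psi(a)$, with $n\ge1$ and $\psi\in\mathcal D$, can be steered to zero in time $T$. They are countably many. We can therefore fix one $s_0\in(0,S-T)$ for which each of them has controls $U_i^{n,\psi}\in L^2(0,T;H)$, vanishing outside $\omega$, with $Z(\cdot,T)=0$.

\step{Step 1: A divisibility relation.}
For each of these trajectories, $B=0$ on $(T,\infty)$. Put $E_j(p)=1-\widehat\kappa(p+\lambda_j)$. Taking the $j$-th coefficient and the Laplace transform in \eqref{ren}, we get an identity between entire functions:
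\begin{equation}\label{lap}
E_j(p)\,\big(\widehat B(p)\big)_j=\delta_{jn}\,\widehat{g_\psi}(p+\lambda_j)+\sum_{i=1}^N\widehat{g_{\chi_i}}(p+\lambda_j)\,\big(\widehat{U_i^{n,\psi}}(p)\big)_j .
\end{equation}
Let $x_0$ be the midpoint of $\omega$ for the distance $d$, and let $\Psi$ be given by Lemma \ref{ode}(3). Define the columns
\[
W^{n,\psi}(t,\lambda)=\Big(\int_\omega U_i^{n,\psi}(x,t)\Psi(x,\lambda)\frac{dx}\sigma\Big)_{1\le i\le N}\in\C^{2N}.
\]
They are entire in $\lambda$ with values in $L^2(0,T)^{2N}$, and
\begin{equation}\label{col}
\|W^{n,\psi}(\cdot,\rho^2)\|_{L^2}\le C_{n,\psi}(1+|\rho|)^me^{\ell_\omega|\im\rho|/2}.
\end{equation}
Consider also the rows $F_j(p)=\big(\widehat{g_{\chi_i}}(p+\lambda_j)\,e_j(x_0)\big)_{1\le i\le N}\in\C^{2N}$. Then \eqref{lap} says that, in the ring of entire functions of $p$,
\begin{equation}\label{cong}
F_j(p)\cdot\widehat W^{n,\psi}(p,\lambda_j)\equiv-\delta_{jn}\,\widehat{g_\psi}(p+\lambda_j)\pmod{E_j}.
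\end{equation}

\step{Step 2: A maximal minor.}
Among all the minors which can be formed from the columns $\widehat W^{n,\psi}(p,\lambda)$, choose one, $D(p,\lambda)$, which is not identically zero on $\C^2$ and has the largest possible order $q\le2N$. If all the columns vanish, put $q=0$ and $D=1$. Let $(n_l,\psi_l)$, $1\le l\le q$, be the indices of the columns of $D$. All minors of order $q+1$ vanish. By Cramer's rule, for each $(n,\psi)$ there are entire functions $D_l$ on $\C^2$ such that
\[
D\,\widehat W^{n,\psi}=\sum_{l=1}^qD_l\,\widehat W^{n_l,\psi_l}.
\]
Take $n=j\notin\{n_1,\dots,n_q\}$, put $\lambda=\lambda_j$ and multiply by $F_j$. By \eqref{cong}, $E_j$ divides $D(p,\lambda_j)\widehat{g_\psi}(p+\lambda_j)$ for every $\psi\in\mathcal D$. Now
\[
\widehat{g_\psi}(\zeta)=\int_0^A\psi(a)\Phi(a,\zeta)\,da,\qquad \Phi(a,\zeta)=\frac1{\pi_1(a)}\int_a^A\kappa(\alpha)e^{-\zeta(\alpha-a)}d\alpha .
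\]
The function $\Phi(\cdot,\zeta)$ is bounded and continuous on $[0,A)$, and $\Phi(0,\zeta)=\widehat\kappa(\zeta)$. So at each root of $\widehat\kappa(\zeta)=1$, some $\psi\in\mathcal D$ has $\widehat{g_\psi}(\zeta)\ne0$. It follows that
\begin{equation}\label{div}
D(\cdot,\lambda_j)/E_j\quad\text{is entire for all large }j.
\end{equation}
By \textbf{(H3)}, $E_j$ has a real zero. Hence $q\ge1$.

\step{Step 3: The end of the support in time.}
We have $D=\widehat\Delta$, where $\Delta(t,\lambda)$ is the same minor of the columns $W^{n_l,\psi_l}$, with products replaced by convolutions in $t$. It vanishes for $t\notin[0,qT]$. By \eqref{col}, Young's inequality and $q\le2N$,
\begin{equation}\label{Delta}
\|\Delta(\cdot,\rho^2)\|_{L^2(\R)}\le C(1+|\rho|)^me^{N\ell_\omega|\im\rho|}.
\end{equation}
As $D\not\equiv0$, there is a least number $t^*$ such that $\Delta(\cdot,\lambda)=0$ on $(t^*,\infty)$ for all $\lambda\in\C$.

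Put $\kappa_j(a)=\kappa(a)e^{-\lambda_ja}$. For large $j$ we have $\|\kappa_j\|_{L^1}\le1/2$. The equation
\[
v_j-\kappa_j*v_j=\Delta(\cdot,\lambda_j)
\]
then has a solution $v_j\in L^2(\R)$ with $\|v_j\|\le C\lambda_j^m$. On the imaginary axis, $\widehat v_j$ is the quotient in \eqref{div}. By the theorems of Lindel\"of and Paley--Wiener, $v_j$ has compact support. By Titchmarsh's theorem, $v_j=0$ on $(t^*-\bar a,\infty)$.

Consequently, on $J=(t^*-\bar a/2,t^*)$,
\[
\Delta(t,\lambda_j)=-\int_{\bar a/2}^{\bar a}\kappa(a)e^{-\lambda_ja}v_j(t-a)\,da,\qquad\text{so that}\qquad
\|\Delta(\cdot,\lambda_j)\|_{L^2(J)}\le C\lambda_j^me^{-\bar a\lambda_j/2}.
\]
Let $\eta\in L^2(J)$. By \eqref{Delta} and $N\ell_\omega<\ell$, Lemma \ref{uniq}(2) applies to $R(\lambda)=\int_J\eta(t)\Delta(t,\lambda)\,dt$ and gives $R\equiv0$. Thus $\Delta(\cdot,\lambda)=0$ on $J$ for every $\lambda$. This contradicts the definition of $t^*$. \qed

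\begin{remark}\label{birth}
The proof uses nothing about $\widehat{g_{\chi_i}}$ except that it is entire. A control added to the renewal condition corresponds to $\widehat{g_{\chi_i}}=1$, and so counts as one profile. The proof also applies, for every $T>0$, to the model without a size variable. Null controllability by a localized birth control is stated in \cite[Theorem 3.4]{BS} for an age structured model with Neumann conditions. The corresponding statement fails in our setting, since $\ell_\omega<\ell$.
\end{remark}

\subsection{Proof of Theorem \ref{T3}}
Fix $s_0\in(0,S-T)$ with $Z(\cdot,T)=0$. The classes with $\alpha_{i-1}\ge\bar a$ have no influence on the births or on the ages below $\bar a$, and we discard them. Choose an integer $n$ such that $\eps=T/n$ satisfies $\eps<\min\{a_1,\bar a\}$, and $\alpha_{i-1}+\eps<\min\{\alpha_i,\bar a\}$ for the remaining classes. It is enough to prove, for $\eps\le t_1\le T$, that
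\[
Z(\cdot,t_1)=0\ \text{ on }(0,\bar a)\quad\Longrightarrow\quad Z(\cdot,t_1-\eps)=0\ \text{ on }(0,\bar a).
\]

\step{Step 1: The controls vanish on $(t_1-\eps,t_1)$.}
We argue by induction on $i$, and suppose the claim known for the classes before the $i$-th. Put $w(r)=e^{rL}U_i(t_1-r)$ and $q(r)=1/\pi_1(\alpha_{i-1}+r)$. For $0<t<\eps$, follow the characteristic which ends at $(\alpha_{i-1}+t,t_1)$ backwards for a time $\eps$. This gives
\[
\int_0^tq(t-r)w(r)\,dr=-e^{\eps L}Z(\alpha_{i-1}+t-\eps,t_1-\eps).
\]
With $W(t)=\int_0^tw$, the left side equals $q(0)W+q'*W$. Since $q(0)>0$ and $q'\in L^1(0,\eps)$, this Volterra operator is invertible in $L^2(0,\eps)$. Hence $\|W_j\|_{L^2(0,\eps)}\le Ce^{-\eps\lambda_j}$.

For $\eta\in C_c^1(0,\eps)$, the function $\int\eta(r)U_i(t_1-r)\,dr\in H$ has the coefficients
\[
-\int_0^\eps\big(\eta(r)e^{\lambda_jr}\big)'W_j(r)\,dr=O(e^{-\delta\lambda_j}),
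\]
and it vanishes outside $\omega$. It is zero by Lemma \ref{uniq}(1). This proves the claim for $U_i$.

\step{Step 2: The earlier state is sterile.}
For $a<\eps$ we have $0=Z(a,t_1)=e^{aL}B(t_1-a)$, so $B=0$ on $(t_1-\eps,t_1)$. Consider the uncontrolled solution starting from $Z(\cdot,t_1-\eps)$. By Step 1, it agrees with $Z$ on the ages below $\bar a$ until time $t_1$, and then it vanishes on these ages. It therefore has no births at any time. By \eqref{ren}, each coefficient $z$ of $Z(\cdot,t_1-\eps)$ satisfies
\[
\int_0^A\kappa(a+t)z(a)\,da=0\qquad(t>0).
\]
For $t>\delta$ we may replace $z$ by the integrable function $z_\delta=z\mathbf 1_{(0,\bar a-\delta)}$. If $z_\delta\ne0$, Titchmarsh's theorem shows that the support of the resulting convolution reaches $\bar a-\min\supp z_\delta>\delta$. This is impossible. As $\delta>0$ is arbitrary, $z=0$ on $(0,\bar a)$. \qed

\section{A B\'ezout Identity}\label{sec4}

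We shall show that $N$ profiles acting in $\omega$ can imitate one profile acting in the whole habitat. This rests on an operator identity, in which $p$ stands for $\partial_t$. Call an operator valued function $X(p)$ \emph{admissible} if it is entire and $\|X(p)\|\le Ce^{C\sqrt{|p|}}$. Sums and products of admissible functions are admissible.

\begin{proposition}\label{bez}
Assume \eqref{count}. There are numbers $c_1,\dots,c_N\ge0$, a product $\Xi$ of mollifiers, and admissible functions $X_i:\C\to\mathcal L(H)$, such that $\supp X_i(p)f\subset\omega$ for all $p$ and $f$, and
\begin{equation}\label{bezout}
\sum_{i=1}^N\cos\big(c_i\sqrt{p+\Lambda}\big)X_i(p)=\Xi(\Lambda)\qquad(p\in\C).
\end{equation}
\end{proposition}

For the proof we need a division with remainder. We write $\mathcal C_c(p)=\cos(c\sqrt{p+\Lambda})$.

\begin{lemma}\label{euclid}
Let $x_0\in[0,1)$, $0<c<r$ and $\eps>0$. The function $\mathcal C_c$ is admissible, and $\mathcal C_c(p)$ has spread $c$. Moreover, there are a mollifier $\Theta$ of spread $\eps$ and admissible $X,Y$ such that every $f\in H$ supported in $I(x_0,r)$ satisfies
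\begin{equation}\label{division}
\Theta(\Lambda)f=\mathcal C_c(p)X(p)f+Y(p)f,
\end{equation}
with $\supp X(p)f\subset I(x_0,r-c+\eps)$ and $\supp Y(p)f\subset I(x_0,c+\eps)$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{euclid}]
We first divide entire functions, and then return to $H$.

\step{Step 1: Translations.}
We have $\partial_\lambda\cos(t\sqrt\lambda)=-\frac t2\int_0^t\cos(t'\sqrt\lambda)\,dt'$. So $\partial_\lambda$ acts on $PW_r$ as the Volterra operator $\theta\mapsto-\frac12\int_{\cdot}^{r}t\,\theta(t)\,dt$, and $\|\partial_\lambda^n\|\le C^n/n!$. By Taylor's formula, the translation $R\mapsto R(\cdot+p)$ has norm at most $\sum_n(C|p|)^n/(n!)^2$. It is therefore admissible on every space $PW_r$.

The function $\partial_\lambda\cos(c\sqrt\lambda)$ belongs to $PW_c$. Integrating its translates, we see that $\cos(c\sqrt{\lambda+p})-\cos(c\sqrt\lambda)$ belongs to $PW_c$ and depends admissibly on $p$. With Lemma \ref{speed}, this proves the claims on $\mathcal C_c$.

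\step{Step 2: Division in $PW_{r'}$ for $r'>c$.}
For $c<t<r'$,
\[
\cos(t\rho)=2\cos(c\rho)\cos((t-c)\rho)-\cos((t-2c)\rho).
\]
Thus each $R\in PW_{r'}$ is the sum of an element of $\cos(c\sqrt\lambda)\,PW_{r'-c}$ and of a remainder in $PW_{\max\{c,r'-2c\}}$. Both depend linearly and boundedly on $R$. After finitely many repetitions the remainder lies in $PW_c$. We apply this to $R(\cdot-p)$ and translate back. We get
\begin{equation}\label{scalar}
R(\lambda)=\cos\big(c\sqrt{\lambda+p}\big)Q_p(\lambda)+R_p(\lambda),
\end{equation}
where the maps $R\mapsto Q_p\in PW_{r'-c}$ and $R\mapsto R_p\in PW_c$ are admissible.

\step{Step 3: Return to $H$.}
Let $\Theta_0=\Theta_{\eps/3,n}$ with $n$ large, and let $v=\Theta_0(\Lambda)f$. Then $\supp v\subset I(x_0,r+\eps/3)$. Lemma \ref{ode}(1),(2) gives $|v(x)|\le Cx(1-x)\|f\|$, and so $\int|v|\,dx/\sigma\le C\|f\|$. By Lemma \ref{ode}(3) and the remark following \eqref{type}, both components of
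\[
R(\lambda)=\Theta_0(\lambda)\int_0^1v(x)\Psi(x,\lambda)\frac{dx}\sigma
\]
lie in $PW_{r+2\eps/3}$, with norms at most $C\|f\|$. Moreover $R(\lambda_j)\cdot e_j(x_0)=\Theta_0(\lambda_j)^2f_j$.

Apply \eqref{scalar} to each component. Put $X(p)f=\mathcal SQ_p$ and $Y(p)f=\mathcal SR_p$, where $\mathcal S$ is the operator of Lemma \ref{syn} built with $\Theta_0$. Comparing coefficients gives \eqref{division} with $\Theta=\Theta_0^3=\Theta_{\eps,3n}$. Lemma \ref{syn} gives the supports.
\end{proof}

\begin{proof}[Proof of Proposition \ref{bez}]
Let $x_0$ be the midpoint of $\omega$ for $d$, and put $\ell_-=d(0,x_0)$ and $\ell_+=d(x_0,1)$. After a reflection, we may assume that $\ell_-\le\ell_+$. Let $n=\lfloor2\ell_-/\ell_\omega\rfloor+1$. Under \eqref{count},
\[
N\ge n,\qquad n\ell_\omega/2>\ell_-,\qquad(2N-n)\ell_\omega/2>\ell_+ .
\]
Indeed, the first inequality follows from $N\ell_\omega>2\ell_-$. In the centred case, the last one follows from the first two. In the other case, it follows from $n\ell_\omega/2\le\ell_-+\ell_\omega/2$. We can therefore choose $h$ and $\eps$ with
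\[
nh\ge\ell_-,\qquad(2N-n)h\ge\ell_+,\qquad0<\eps<h,\qquad h+(N+2)\eps<\ell_\omega/2 .
\]
Put $\omega_0=I(x_0,h+2\eps)$. We say that an interval $J$ \emph{reduces to} $J'$ if \eqref{division} holds for all $f$ supported in $J$, with some $c$, some mollifier of spread $\eps$, and some admissible $X,Y$ such that $\supp X(p)f\subset\omega_0$ and $\supp Y(p)f\subset J'$.

\step{Step 1: $I(0,r)$ reduces to $I(0,r-2h)$ for $r>\ell_-+h$.}
Apply Lemma \ref{euclid} at the point $0$, with $c=r-\ell_--h$. The remainder is supported in $I(0,c+\eps)$, which lies in $I(0,r-2h)$ because $h+\eps\le\ell_-$. The quotient is supported in $I(0,\ell_-+h+\eps)$. Its restriction to $I(0,\ell_--h)$ is mapped by $\mathcal C_c(p)$ to a function supported in $I(0,r-2h)$, which we add to the remainder. The rest of the quotient is supported in $\omega_0$.

\step{Step 2: $I(x_0,ih)$ reduces to $I(x_0,(i-1)h)$ for $i\ge2$.}
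This is Lemma \ref{euclid} at the point $x_0$, with $r=ih$ and $c=(i-1)h-\eps$.

\step{Step 3: Conclusion.}
We start from $[0,1]=I(0,\ell_-+(2N-n)h)$. Using Step 1 exactly $N-n$ times, we reach $I(0,\ell_-+nh)=I(x_0,nh)$. Using Step 2 exactly $n-1$ times, we then reach $I(x_0,h)\subset\omega_0$. Let $\Theta_i$, $c_i$, $X^i$, $Y^i$, for $1\le i\le N-1$, be the data of these reductions. For $f\in H$, put $f^0=f$ and $f^i=Y^i(p)f^{i-1}$. Functions of $\Lambda$ commute, so
\[
(\Theta_1\cdots\Theta_{N-1})(\Lambda)f=\sum_{i=1}^{N-1}\mathcal C_{c_i}(p)\Big[(\Theta_{i+1}\cdots\Theta_{N-1})(\Lambda)X^i(p)f^{i-1}\Big]+f^{N-1}.
\]
The brackets and $f^{N-1}$ are supported in $I(x_0,h+(N+2)\eps)\subset\omega$. This is \eqref{bezout}, with $c_N=0$.
\end{proof}

\subsection{Proof of Theorem \ref{T2}}
We may assume that $T<S$. Fix $\eps>0$ such that
\begin{equation}\label{margins}
a_1+\eps<\min\{a_2,\hat a\},\qquad3\eps<T-A-T_1,\qquad3\eps<s_2-s_1-\bar a .
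\end{equation}
Fix also $\nu'\in(\nu,2)$, and put $\vartheta=\|\beta\|_\infty+1$ and $a_*=a_1+\eps/2$.

\step{Step 1: The profiles.}
Let $\eps_n=cn^{-\nu'}$, with $c$ chosen so that $\sum_{n\ge1}\eps_n=\eps/2$. Let $G_0$ be the infinite convolution of the uniform probability densities on $[-\eps_n,\eps_n]$. It is smooth, it is supported in $[-\eps/2,\eps/2]$, and $|G_0^{(n)}|\le(\eps_1\cdots\eps_{n+1})^{-1}$ \cite[Theorem 1.3.5]{Ho}. Hence
\[
G(a)=e^{-(\vartheta+1)(a-a_*)}G_0(a-a_*)
\]
is Gevrey of order $\nu'$ and is supported in $[a_1,a_1+\eps]$. We have
\[
\Gamma(\zeta):=\int G(a)e^{\zeta a}da=e^{a_*\zeta}\prod_{n\ge1}\frac{\sinh(\eps_nw)}{\eps_nw},\qquad w=\zeta-\vartheta-1 .
\]
Let $\re w\le-1$. Since $|\sinh z|\ge|\re z|$, each factor has modulus at least $1/|w|$. We use this for the $O(|w|^{1/\nu'})$ factors with $\eps_n|w|>1$. For the others we use $|\sinh z/z|\ge e^{-|z|^2}$, valid for $|z|\le1$. The sum of $\eps_n^2|w|^2$ over these indices is $O(|w|^{1/\nu'})$. Therefore
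\begin{equation}\label{Gamma}
|\Gamma(\zeta)|\ge e^{a_*\re\zeta}\exp\big(-C|w|^{1/\nu'}\log(e+|w|)\big)\qquad(\re\zeta\le\vartheta).
\end{equation}

With the numbers $c_i$ of Proposition \ref{bez}, we define
\begin{equation}\label{profiles}
\chi_i=\pi_1G_i,\qquad G_i=\sum_{n\ge0}\frac{c_i^{2n}}{(2n)!}\,G^{(n)} .
\end{equation}
The series converges uniformly because $\nu'<2$. So $\chi_i$ is continuous and supported in $[a_1,a_1+\eps]$. Integration by parts gives
\begin{equation}\label{Gi}
\int G_i(a)e^{\zeta a}da=\cos(c_i\sqrt\zeta)\,\Gamma(\zeta).
\end{equation}

\step{Step 2: Deconvolution of the free birth rate.}
Let $y_0$ be regular, with free birth rate $B_0$. For $t>\bar a$ we have $B_0^{(n)}(t)=\int\kappa(a)B_0^{(n)}(t-a)\,da$. Since $\widehat\kappa(\vartheta-1)<1$, it follows that
\[
e^{-(\vartheta-1)t}\|B_0^{(n)}(t)\|\le\max_{[0,\bar a]}\|B_0^{(n)}\|\le C^{n+1}(n!)^\nu\qquad(t\ge0).
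\]
Let $\eta$ be Gevrey of order $\nu$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[\eps,\infty)$. Put $B_1=\eta B_0$. The function $g=B_1-\kappa*B_1$ is Gevrey of order $\nu$ and is supported in $[0,\bar a+\eps]$. Repeated integration by parts gives
\[
\|\widehat B_1(\zeta)\|\le Ce^{-\delta|\zeta|^{1/\nu}}\ \ (\re\zeta=\vartheta),\qquad
\|\widehat g(\zeta)\|\le Ce^{(\bar a+\eps)|\re\zeta|-\delta|\zeta|^{1/\nu}}\ \ (\zeta\in\C).
\]
By \eqref{Gamma} and $\nu<\nu'$, the formula
\[
f(t)=\frac1{2\pi i}\int_{\re\zeta=\vartheta}e^{\zeta t}\,\frac{\widehat B_1(\zeta)}{\Gamma(\zeta)}\,d\zeta
\]
defines a Gevrey function $f:\R\to\mathcal H$ of order $\nu$. It satisfies
\begin{equation}\label{f}
\int G(a)f(t+a)\,da=B_1(t)\ \ (t\in\R),\qquad f(t)=(\kappa*f)(t)\ \ (t\ge a_1+\bar a+2\eps).
\end{equation}
The first identity is Laplace inversion. For the second, note that $f-\kappa*f$ is given by the same integral with $\widehat g$ in place of $\widehat B_1$. The quotient $\widehat g/\Gamma$ is holomorphic for $\re\zeta\le\vartheta$. Moving the line of integration to $\re\zeta\to-\infty$ shows that the integral vanishes for $t>\bar a+\eps+a_*$.

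\step{Step 3: A fictitious control in the whole habitat.}
From now on, the size variable of $\mathcal H$ is called $s_0$ and is restricted to $(0,S-T)$. Put
\[
t_0=\max\{a_1,s_1-s_0\},\qquad f_*(t)=\eta(t-t_0-\eps)f(t),\qquad V(t)=e^{tL}(\kappa*f_*-f_*)(t),
\]
with $V=0$ for $t\le0$. By \eqref{f}, $V$ vanishes unless
\begin{equation}\label{window}
t_0+\eps\le t\le t_0+\bar a+2\eps .
\end{equation}
These times satisfy $0<t<T-\eps$, by \eqref{margins} and $t_0\le T_1$. They also satisfy $s_1<s_0+t<s_2$. The first of these two inequalities is clear. The second follows from \eqref{margins} if $t_0=s_1-s_0$. If $t_0=a_1$, it follows from $s_2-s_0>s_2-S+T>a_1+A+3\eps$.

Let $P(\tau)=\int G(a)f_*(\tau+a)\,da$ and $\tau_0=t_0-a_1+2\eps$. The support of $G$ and \eqref{f} give
\begin{equation}\label{P}
P=0\ \text{ on }(-\infty,0],\qquad P=B_0\ \text{ on }[\tau_0,\infty).
\end{equation}

\step{Step 4: Localization in $\omega$.}
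We have $\Xi(\lambda)^{-1}\le C(1+\lambda)^m$ for $\lambda\ge0$. So $t\mapsto\Xi(\Lambda)^{-1}e^{tL}$ is holomorphic in $\re t>0$, with values in $\mathcal L(H)$. The derivatives of $\eta(t-t_0-\eps)$ are bounded uniformly in $s_0$. Hence $W=\Xi(\Lambda)^{-1}V$ is a compactly supported Gevrey function of order $\nu$, with values in $L^2(0,S-T;H)$.

Write $X_i(p)=\sum_nX_{i,n}p^n$. Cauchy's estimate on $|p|=n^2$ gives $\|X_{i,n}\|\le C^{n+1}/(n!)^2$. Since $\nu<2$, the series
\[
U_i(t)=\sum_{n\ge0}X_{i,n}W^{(n)}(t)
\]
converges uniformly in $t$. Its sum vanishes for $x\notin\omega$ and outside the times \eqref{window}. Define $u_i$ from $U_i$ by \eqref{fib}, and put $u_i=0$ when $s-t\notin(0,S-T)$. Since $\pi_2$ is nonincreasing, the $u_i$ are square integrable, and they have the required support.

We have $\widehat U_i=X_i\widehat W$, so \eqref{bezout} gives $\sum_i\mathcal C_{c_i}(p)\widehat U_i(p)=\widehat V(p)$. We claim that, for $a\ge a_1+\eps$ and $\tau\in\R$,
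\begin{equation}\label{imitate}
\sum_{i=1}^N\int_0^aG_i(\alpha)e^{(a-\alpha)L}U_i(\tau+\alpha)\,d\alpha=\int_0^aG(\alpha)e^{(a-\alpha)L}V(\tau+\alpha)\,d\alpha .
\end{equation}
Indeed, both sides have compact support in $\tau$. By \eqref{Gi}, their $j$-th coefficients have the same Laplace transform, namely $e^{-a\lambda_j}\Gamma(p+\lambda_j)(\widehat V(p))_j$.

\step{Step 5: The final state.}
For $\tau=t-a$ with $t\ge0$, the left side of \eqref{imitate} is the control term in \eqref{char}. The right side equals $e^{tL}(\kappa*P-P)(t-a)$. Let $Z^0$ be the uncontrolled solution. Its birth rate is $e^{tL}B_0(t)$, by \eqref{ren}. Insert
\[
B(t)=e^{tL}(B_0-\kappa*P)(t)
\]
in \eqref{char}. Since $P$ and $\kappa*P$ vanish on $(-\infty,0]$, we obtain
\[
Z(a,t)=Z^0(a,t)-e^{tL}P(t-a)\qquad(a\ge a_1+\eps).
\]
As $\kappa$ vanishes below the age $a_1+\eps$, this gives $\int\kappa Z\,da=B$. So $Z$ is the controlled solution.

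If $a\ge a_1+\eps$, then $T-a>T-A>\tau_0$. By \eqref{P},
\[
Z(a,T)=e^{TL}(B_0-P)(T-a)=0 .
\]
If $a<a_1+\eps$, then $T-a>\tau_0+\bar a$, so $B(T-a)=0$ by \eqref{lotka} and \eqref{P}. The control term in \eqref{char} then involves only the times in $(T-\eps,T)$, at which the $U_i$ vanish. Again $Z(a,T)=0$.

Hence $y(T)=0$. The last assertion of the theorem follows from Lemma \ref{reg}. \qed

\begin{remark}
The obstruction of Theorem \ref{T1} cannot be seen on finitely many spatial modes. By Lemma \ref{uniq}(1), the functions $\phi_1,\dots,\phi_n$ are linearly independent on any interval $\omega$. So there is an intensity supported in $\omega$ with the same first $n$ coefficients as $V$. With it, the single profile $\pi_1G$ cancels these $n$ modes at time $T$, however small $\omega$ is.
\end{remark}

\begin{remark}
Finitely many profiles never give null controllability in $K$ in a time $T<\min\{A,S\}$. Indeed, at $t=T$, each coefficient of the control term in \eqref{char} is continuous in $a\in(T,A)$, so it cannot cancel a jump of the initial datum. When Theorem \ref{T2} gives null controllability in $K$ for some $T<S$, its threshold $A+T_1$ thus exceeds the best possible one by at most $T_1$.
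\end{remark}

\begin{remark}
Two questions are not settled here. The first is the single value of $N$ which may lie between the two theorems: $\ell\le N\ell_\omega\le\ell+\ell_\omega/2$ for an interval which is not centred, and $N\ell_\omega=\ell$ for a centred one. The second is whether finitely many profiles can steer all data in $K$ to zero, and not only the regular ones, when $\kappa$ has finite smoothness.
\end{remark}

\end{document}
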